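# Monte Carlo and quasi-Monte Carlo rates without constraint qualifications for quasianalytic stochastic programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the stochastic mathematical program with equilibrium constraints studied by Lin, Xu and Fukushima (Math Meth Oper Res 67:423–441, 2008) can be solved as accurately as its expectations can be integrated. Suppose that the variables lie in a known box, the integrands are smooth, and the expected data are real analytic or, more generally, belong to one quasianalytic Denjoy–Carleman class. We construct a sampling method that recovers the optimal value and, in Hausdorff distance, the whole solution set. Its error is eventually at most a constant times the integration error of finitely many derivatives of the data. Under moment or variation bounds, this gives $O_p(k^{-1/2})$ for $k$ Monte Carlo samples and $O((\log k)^d/k)$ for $k$ low discrepancy points in dimension $d$. No constraint qualification, strict complementarity, growth or uniqueness condition is needed. The result extends to all bounded sets described from the data by inequalities and quantifiers, such as sets of stationary points and of nonconcave Stackelberg–Nash equilibria. Conversely, in every non-quasianalytic class, no sampling method is consistent for the solution set, and none has a convergence rate for the optimal value. Our constants depend on the problem, and the method is enumerative.

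**Keywords** Stochastic mathematical program with equilibrium constraints · Monte Carlo/quasi-Monte Carlo methods · Convergence rate · Quasianalytic class

**Mathematics Subject Classification** 90C15 · 90C33 · 65C05 · 26E10

## 1 Introduction

This paper concerns the accuracy with which sampling can solve the stochastic mathematical program with equilibrium constraints (SMPEC)

$$\begin{aligned}\min\ &\mathbb E[f(x,y,\omega)]\\ \text{s.t. }&g(x,y)\le0,\ h(x,y)=0,\\ &0\le y\perp \mathbb E[F(x,y,\omega)]\ge0,\end{aligned}\tag{1.1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $\omega\in\Omega$ is random. We write $S$ for its solution set and $v$ for its optimal value.

Birbil et al. (2006) analyzed a sample-path method for (1.1). Lin et al. (2008) combined sampling with smoothing and a penalty, and proved convergence for affine $F$. They also suggested that the speed of quasi-Monte Carlo integration should carry over to the SMPEC. They proved no rate, and their experiment does not decide the matter. In their Table 1, the runs with $10^4$ random points and with $10^3$ low discrepancy points share one penalty parameter. Both return $x=1546.6$ against the true value $1450$, so the error appears to be penalty bias.

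Later quantitative results for (1.1), such as those of Liu et al. (2011, 2012), need additional regularity. Lew et al. (2022) prove consistency for expectation constraints without a constraint qualification. General rates for solutions and zero sets rest on a growth condition or an error bound, and deteriorate with its exponent (Chernozhukov et al. 2007; Banholzer et al. 2022; Nguyen et al. 2026). The closest results we know recover the full rate in special degenerate cases. Voronin (2025) estimates the value of any linear program with a nonempty bounded feasible set at rate $k^{-1/2}$. Lee and Liao (2018) restore this rate for moment equations whose Jacobian is singular in a known way.

We show that, for quasianalytic data on a box, degeneracy of any kind need not affect the rate.

- One method recovers $v$, all of $S$, and every other set specified as in Definition 2.2, with an error eventually linear in the integration error (Theorems 4.2 and 4.3). It is not told the degeneracy or the quasianalytic class.
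- Under moment or variation bounds on the derivatives of the integrands, it attains the Monte Carlo rate, with a normal limit, and the quasi-Monte Carlo rate (Theorems 5.1 and 6.1).
- Among Denjoy–Carleman classes, quasianalyticity is necessary, even for mere consistency of an estimate of $S$ (Theorem 7.1).

The method searches for formulas that parametrize the desired set, together with finitely many tests that prove the formulas correct. It runs the tests on sample averages with a tolerance, and then evaluates the selected formulas. The tolerance enters only the selection, so it causes no lasting bias.

The geometric tools are known. They are local resolution of singularities (Bierstone and Milman 1988, 2004; Rolin et al. 2003) and the theorem of the complement (Gabrielov 1996; van den Dries and Speissegger 1998). Miller (2010) parametrized definable sets without using real constants, by an algorithm that consults an oracle for exact identities among the data. Sampling provides no such oracle. Our contribution is to certify a parametrization by closed conditions whose violation is Lipschitz in the data, and to derive the rates and their converse. We prove the geometric lemmas in the form needed for this purpose. Selecting the first hypothesis not yet refuted is an idea of Gold (1967); see Cover (1973) and Dembo and Peres (1994) for statistical versions.

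We use the following notation. A *box* is a product of nondegenerate compact intervals with rational endpoints. The one-point space $\mathbb R^0$ is also a box. We put $I^e=[0,1]^e$ and $I^e_\circ=(0,1)^e$, and write $u=(u',u_e)$ for $u\in\mathbb R^e$. The $C^r$ norm on a box is $\|\cdot\|_r$. The Hausdorff distance is $d_H$, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,A)=\infty$ for $A\ne\emptyset$.

## 2 Preliminaries

Let $z=(x,y)\in\mathbb R^\nu$. We assume that (1.1) is feasible and that $\{g\le0,\ h=0\}$ lies in a known box $B$. Fix a box $B'$ with $B\subset\operatorname{int}B'$. Put $\Psi=(f,F,g,h)$, with values in $\mathbb R^s$, and define the true and sampled *data* by

$$D=\mathbb E[\Psi(\cdot,\omega)],\qquad D^k=\frac1k\sum_{\ell=1}^k\Psi(\cdot,\omega_\ell).$$

Both are assumed to lie in $\mathcal E=C^\infty(B',\mathbb R^s)$. Statements that do not mention (1.1) apply to any vector of integrands $\Psi$.

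**Definition 2.1** A *weight* is a nondecreasing sequence $M=(M_j)$ with $M_0=1$, $M_j^2\le M_{j-1}M_{j+1}$ and $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. A smooth function $w$ on an open set belongs to the *Denjoy–Carleman class* $C^M$ if, on each compact subset, there are $C,R$ with

$$|\partial^\alpha w|\le CR^{|\alpha|}|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha.$$

The weight is *quasianalytic* if $\sum_j M_j/((j+1)M_{j+1})=\infty$. We let $\mathcal Q$ be the set of $D\in\mathcal E$ whose components all belong, on $\operatorname{int}B'$, to one quasianalytic class. The class may depend on $D$.

The weight $M_j\equiv1$ gives the real analytic functions. We use two classical facts (Bierstone and Milman 2004). Each class $C^M$ contains the polynomials and is closed under sums, products, derivatives, composition and implicit functions. If $M$ is quasianalytic, a $C^M$ function on a connected open set vanishes identically as soon as its Taylor series at one point is zero.

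**Definition 2.2** A *specification* $\varphi$ is a formula built from atomic conditions by $\wedge,\vee,\neg,\exists,\forall$, in which each variable ranges over a given one-dimensional box. An atomic condition is $P>0$ or $P=0$. Here $P$ is a rational polynomial in the variables and in expressions $\partial^\alpha D_i(z)$, where each $z$ is a tuple of variables ranging in $B$. We write $A_\varphi(D)$ for the set of values of the free variables that satisfy $\varphi$.

A quantified variable that is not an argument of $D$ may also range over $\mathbb R$: substitute $\xi/(1-\xi^2)$ with $|\xi|<1$ and clear denominators. Hence the feasible set of (1.1), the set $S$ and the set of local solutions have specifications. So do the sets of C- and B-stationary points (Lin et al. 2008, Definition 2.2), which are defined by the existence of multipliers satisfying polynomial sign conditions.

If $\varphi$ has no free variables, then $A_\varphi(D)$ is $\mathbb R^0$ or $\emptyset$ according as $\varphi$ is true or false. Examples are "the solution is unique" and "MPEC-LICQ holds at every solution".

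## 3 Monte Carlo sampling and certification method

We first show why tuning a penalty does not suffice.

**Example 3.1** Consider

$$\min\ -xy\quad\text{s.t. }(x,y)\in[0,1]^2,\quad 0\le y\perp\mathbb E[F(x,\omega)]\ge0,\tag{3.1}$$

with $F=x^p+\omega$ and $\omega$ uniform on $[-\frac12,\frac12]$. Then $v=0$. The penalty of Lin et al. (2008) is a multiple of $(a+b-\sqrt{a^2+b^2+\epsilon^2})^2$, evaluated at $a=y$ and $b=x^p+\bar\omega_k$, where $\bar\omega_k$ is the sample mean. If $\bar\omega_k<0$ and $0\le\epsilon\le1$, it vanishes at $x=(\epsilon^2/2-\bar\omega_k)^{1/p}$, $y=1$. So, with probability $\frac12$, the penalized value is at most $-|\bar\omega_k|^{1/p}$ for every penalty parameter. This error has order $k^{-1/(2p)}$.

The troublesome zero of $\mathbb E[F]$ is a simple zero of its $(p-1)$st derivative, from which it can be computed stably. This is the idea of deflation (Leykin et al. 2006). We need such stable formulas for entire singular sets, and a way to find them from samples.

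**Definition 3.1** A *term* $t$ is a finite expression with an associated box $Q_t$. When it is *defined at* $D\in\mathcal E$, it has a value $t[D]\in C^\infty(Q_t)$. Terms are formed by five rules.

- **(T1)** A rational polynomial, with any box, is a term. So is $D_i$, with box $B'$.
- **(T2)** Sums, products and partial derivatives of terms with a common box are terms.
- **(T3)** If $Q_t=\prod_{i=1}^e[a_i,b_i]$ and $t_1,\dots,t_e$ have a common box $Q$, then $t(t_1,\dots,t_e)$ is a term with box $Q$. Its side conditions are $t_i-a_i>0$ and $b_i-t_i>0$ on $Q$. For $e=0$, the box $Q$ is arbitrary.
- **(T4)** If $Q_t=Q\times[a,b]\subset\mathbb R^e$ with $a<0<b$, then $\int_0^1(\partial_et)(u',\theta u_e)\,d\theta$ is a term with box $Q_t$. It equals $(t(u)-t(u',0))/u_e$.
- **(T5)** If $Q_t=Q\times[a,b]\subset\mathbb R^e$, the solution $\psi$ of $t(u',\psi(u'))=0$ is a term with box $Q$. Its side conditions are $\partial_et>0$ on $Q_t$, and $-t(\cdot,a)>0$ and $t(\cdot,b)>0$ on $Q$.

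A term is defined at $D$ if all side conditions in its construction hold. Its *margin* $\mu_t(D)>0$ is then the minimum of 1 and of their left-hand sides.

There are only countably many terms, because arbitrary real constants are not allowed. We call $t$ a term *on* $Q$ if $Q\subset\operatorname{int}Q_t$.

**Definition 3.2** A *chart* $\pi:I^e\to\mathbb R^l$ is an $l$-tuple of terms on $I^e$, and $e$ is its *dimension*. A *parametrization* $P$ is a finite, possibly empty, list of charts $\pi_j:I^{e_j}\to\mathbb R^l$. Its value is $P[D]=\bigcup_j\pi_j[D](I^{e_j}_\circ)$.

**Definition 3.3** A *certificate* $c$ is a finite list of tests of the following kinds, in which every term that occurs has a test (C0).

- **(C0)** $\mu_t\ge1/N$, for a positive integer $N$. The violation is $1/N-\mu_t(D)$.
- **(C1)** $t\ge0$ on $Q$, for a term $t$ on a box $Q$. The violation is $\max_Q(-t[D])$.
- **(C2)** $Q\subset\bigcup_j\pi_j(I^{e_j})$, for a box $Q$ and a nonempty finite list of charts. The violation is $\max_{u\in Q}\operatorname{dist}\big(u,\bigcup_j\pi_j[D](I^{e_j})\big)$.

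The *defect* $\Delta_c(D)$ is $+\infty$ if some term of $c$ is undefined at $D$. Otherwise it is the maximum of 0 and the violations. We say that $c$ *holds at* $D$ if $\Delta_c(D)=0$.

A pair $(c,P)$ is *valid* for $\varphi$ if $P$ is defined and $P[D]=A_\varphi(D)$ at every $D\in\mathcal E$ at which $c$ holds. Fix an enumeration $(c_1,P_1),(c_2,P_2),\dots$ of the valid pairs. It depends on $\varphi$ and not on the data.

**Method** Given $\tilde D\in\mathcal E$ and a tolerance $\tau>0$, find the least $j\le1/\tau$ such that

$$\Delta_{c_j}(\tilde D)\le\tau,\tag{3.2}$$

and return $P_j[\tilde D]$. If there is no such $j$, return $\emptyset$.

We write $A_k$ for the output on $(D^k,\tau_k)$. When $\varphi$ specifies $S$, we let $z^k$ be the value of the first selected chart at the center of its cube, and put $v_k=\frac1k\sum_\ell f(z^k,\omega_\ell)$. If these are undefined, we assign fixed default values.

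## 4 Convergence analysis

### 4.1 Stability of terms and certificates

**Lemma 4.1** *Let $D\in\mathcal E$.*

*(i) If $t$ is defined at $D$ and $r\ge0$, there are $r'$ and a neighborhood of $D$ in $C^{r'}$ such that $t$ is defined at its smooth points and $\tilde D\mapsto t[\tilde D]$ extends to a continuously differentiable map from it into $C^r(Q_t)$.*

*(ii) If $c$ holds at $D$, there are $r,C$ and $\delta>0$ such that $\Delta_c(\tilde D)\le C\|\tilde D-D\|_r$ whenever $\|\tilde D-D\|_r\le\delta$.*

*(iii) If $c$ does not hold at $D$, there are $r$ and $\delta>0$ such that $\Delta_c(\tilde D)>\delta$ whenever $\|\tilde D-D\|_r\le\delta$.*

*Proof* (i) We use induction on the construction of $t$. Side conditions persist under $C^1$-small changes of the subterms. Rules (T1), (T2) and (T4) are constant, linear or bilinear, and bounded with a loss of at most one derivative. By Taylor's formula, composition is continuously differentiable from $C^{r+2}\times C^r$ to $C^r$. This settles (T3). For (T5), apply the Banach space implicit function theorem to $(w,\psi)\mapsto w(\cdot,\psi(\cdot))$. Its derivative in $\psi$ is multiplication by the positive function $\partial_ew(\cdot,\psi)$, which is an automorphism of $C^r(Q)$.

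(ii) By (i), all margins and violations are Lipschitz near $D$ in some norm $\|\cdot\|_r$.

(iii) Otherwise there are $E^i\in\mathcal E$ with $\|E^i-D\|_i\le1/i$ and $\Delta_c(E^i)\le1/i$. By (C0), the margins at $E^i$ are eventually bounded away from zero. Go through the construction of each term of $c$. If the subterms in a step are defined at $D$, their values converge by (i), so the side conditions of that step remain strict in the limit. Thus every term is defined at $D$. Then (i) gives $\Delta_c(D)=\lim\Delta_c(E^i)=0$, a contradiction. □

### 4.2 Parametrization of sets

In this subsection and the next, $D\in\mathcal Q$ is fixed and is dropped from the notation.

A germ at $p\in\mathbb R^e$ is *admissible* if it is the germ of a term $t$ defined at $D$ with $p\in\operatorname{int}Q_t$. Restriction to a smaller box is a case of (T3). Hence admissible germs are closed under sums, products, derivatives, composition and implicit functions. They lie in the class $C^M$ of $D$; for (T4), differentiate under the integral. In particular, a nonzero admissible germ has a nonzero Taylor series.

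An admissible germ is *normal* if it equals $u^\alpha\tilde w$, where $\tilde w$ is admissible, $\tilde w(p)\ne0$, and $\alpha_i=0$ whenever $p_i\ne0$. We need two observations.

**(N1)** *Admissible factors of a normal germ are normal.* By unique factorization of formal power series, the Taylor series of a factor is a monomial times a unit. If $u_i$ divides that series, the factor vanishes on $\{u_i=0\}$ by quasianalyticity. It can then be divided by $u_i$ using (T4), and we repeat.

**(N2)** *If $w_1,w_2$ are normal with exponents $\alpha,\beta$, and $w_1-w_2$ is normal or zero, then $\alpha\le\beta$ or $\beta\le\alpha$ componentwise.* Otherwise both $u^\alpha$ and $u^\beta$ occur in the series of $w_1-w_2$, whose exponent $\gamma$ therefore satisfies $\gamma\le\alpha,\beta$. But $u^\gamma$ occurs in $w_1$ or $w_2$, so $\gamma\ge\alpha$ or $\gamma\ge\beta$. This is a contradiction.

A *cover* of $p$ is a family of admissible map germs $\sigma_\iota:(\mathbb R^e,q_\iota)\to(\mathbb R^e,p)$ with the following property. For any small neighborhoods $U_\iota$ of the $q_\iota$, finitely many of the sets $\sigma_\iota(U_\iota)$ cover a neighborhood of $p$. Covers can be composed, and a cover of $p'$ times the identity in $u_e$ is a cover of $p$. We use three kinds of covers.

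- An admissible local diffeomorphism.
- The substitutions $u_j\mapsto\pm u_j^N$ in some coordinates with $p_j=0$, with all choices of signs.
- If $p_j=p_e=0$ and $j<e$, the *blow-up*. It consists of $\sigma_\infty:u_j\mapsto u_ju_e$ at $p$, and $\sigma_\theta:u_e\mapsto u_ju_e$ at $(p',\theta)$ for $\theta\in\mathbb R$.

To check the last kind, note that $\sigma_\infty$ covers the points near $p$ with $|u_j|\le\delta|u_e|$, for some $\delta>0$. By compactness, finitely many $\sigma_\theta$ with $|\theta|\le1/\delta$ cover the other points near $p$.

The next proof follows Bierstone and Milman (1988) and Rolin et al. (2003). As in Miller (2010), real constants are avoided.

**Lemma 4.2** *For every nonzero admissible germ $w$ at $p$, there is a cover of $p$ such that every $w\circ\sigma_\iota$ is normal.*

*Proof* We use induction on $e$, the case $e=0$ being trivial. After each passage to a cover we rename the base point $p$.

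Say that $b$ has *order* $\kappa$ if $\kappa$ is the least integer with $\partial_e^\kappa b(p)\ne0$. After a rational linear change of variables, $w$ has finite order. We treat, by induction on $\kappa$, all germs $w=a(u')b(u)$ with $a\ne0$ and $b$ of order $\kappa$. For $\kappa=0$, apply the induction on $e$ to $a$.

Let $\kappa\ge1$. Solve $\partial_e^{\kappa-1}b(u',\psi(u'))=0$ with $\psi(p')=p_e$, and substitute $u_e+\psi(u')$ for $u_e$. Now $p_e=0$, and repeated use of (T4) gives

$$b=u_e^\kappa b_0(u)+\sum_{i\in\Lambda}a_i(u')u_e^i,\qquad\Lambda\subset\{0,\dots,\kappa-2\},$$

with $b_0(p)\ne0$ and nonzero germs $a_i$.

Apply the induction on $e$ to the product of $a$, the powers $a_i^{\kappa!/(\kappa-i)}$, and the nonzero differences of these powers. Then substitute $\pm u_j^{\kappa!}$ for each $u_j$ with $j<e$ and $p_j=0$. By (N1) and (N2), we obtain

$$w=a(u')\Big(u_e^\kappa b_0(u)+\sum_{i\in\Lambda}(u')^{(\kappa-i)\beta^i}\tilde a_i(u')u_e^i\Big).\tag{4.1}$$

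Here $a$ is normal, $b_0(p)\ne0$ and $\tilde a_i(p')\ne0$. The nonnegative integer vectors $\beta^i$ are totally ordered and are supported on the coordinates that vanish at $p$. If $\Lambda=\emptyset$, then $w$ is normal. Otherwise let $\beta$ be the least $\beta^i$. We finish by induction on $|\beta|$, for germs of the form (4.1).

If $\beta=0$, the bracket has order less than $\kappa$, and the induction on $\kappa$ applies. Otherwise choose $j$ with $\beta_j\ge1$ and blow up.

Under $\sigma_\infty$, the $i$th summand becomes divisible by $u_e^\kappa u_j$. So the bracket is $u_e^\kappa$ times a germ with value $b_0(p)$, and $w$ becomes normal.

Under $\sigma_\theta$, the bracket is $u_j^\kappa b^*$. The germ $b^*$ has the same form, with $b_0(u',u_ju_e)$ in place of $b_0$ and with each $\beta^i_j$ lowered by one. Absorb $u_j^\kappa$ into $a$. If $\theta=0$, then $|\beta|$ has decreased. If $\theta\ne0$, note that $b^*(p',\cdot)$ is a polynomial of degree $\kappa$ with leading coefficient $b_0(p)$ and no term of degree $\kappa-1$. Its $(\kappa-1)$st derivative at $\theta$ is $\kappa!\,b_0(p)\theta\ne0$, so the order has decreased. □

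A statement about the data is *certified* if some certificate holds at $D$ and the statement is true at every $\tilde D\in\mathcal E$ at which that certificate holds. Finitely many certified statements are jointly certified, by concatenating the tests.

We adopt two conventions. Every term mentioned receives a test (C0), with $N$ large enough for the test to hold at $D$. When a term is composed with a chart, the box of the chart is first shrunk around its cube so that the composite is defined at $D$.

A *basic set* in a box $Q$ is a subset of $Q$ given by a Boolean combination of sign conditions on finitely many terms on $Q$, all defined at $D$. Through these terms it also makes sense for other data.

**Lemma 4.3** *For a basic set $X$ in $Q\subset\mathbb R^e$, there is a parametrization $P$ with charts of dimension at most $e$ such that $X=P$ is certified. If a term on $Q$ that is not identically zero vanishes on $X$, the dimensions can be taken less than $e$. If $X$ is empty, this is certified.*

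*Proof* List as $w_i$ the terms describing $X$, the affine functions describing $Q$, and the vanishing term if there is one. At each $p\in Q$, apply Lemma 4.2 and (N1) to the product of the $w_i$ that are not identically zero.

Around each $q_\iota$ choose a box on which the normal forms hold and their units do not vanish. Cut it along the coordinate hyperplanes $\{u_i=0\}$ that contain $q_\iota$. Map $I^e$ onto each piece by a coordinatewise rational affine map that is linear in those coordinates, and compose with $\sigma_\iota$. By compactness we get finitely many charts $\pi_j$ such that $Q\subset\bigcup_j\pi_j(I^e)$ and, for all $i$ and $j$,

$$w_i\circ\pi_j=0\quad\text{or}\quad N^{-1}u^{\alpha_{ij}}\le s_{ij}\,w_i\circ\pi_j\le Nu^{\alpha_{ij}}\qquad\text{on }I^e,\tag{4.2}$$

with $s_{ij}=\pm1$ and an integer $N$.

The covering and the relations (4.2) are tests of types (C2) and (C1). For any data passing them, each $w_i\circ\pi_j$ has on each relatively open face of $I^e$ a constant sign, which can be read from (4.2). Hence the image of each face lies in $X$ or misses $X$, and the alternative does not depend on the data. Let $P$ consist of the restrictions to the faces of the first kind.

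A term that is not identically zero has no zero on $\pi_j(I^e_\circ)$, which gives the second assertion. If $X$ is empty, so is the list $P$. □

Call a set *parametrizable* if it equals $P[D]$ for some $P$. Such a set is a finite union of connected sets. Parametrizable sets are closed under finite unions, products, and projections and permutations of coordinates. They are closed under intersections too, because $\pi(I_\circ^e)\cap\sigma(I_\circ^{e'})$ is the image of the basic set

$$\{(u,\hat u)\in I^e_\circ\times I^{e'}_\circ:\pi(u)=\sigma(\hat u)\}.$$

So any set defined from parametrizable and basic sets by $\wedge,\vee,\exists$ within boxes is parametrizable. The next two lemmas add complements, by the argument of Gabrielov and of van den Dries and Speissegger (1998).

A *regular piece* is a set $\sigma(U)$, where $\sigma$ is a chart of some dimension $e$ and $U=\{u\in I_\circ^e:J(u)\ne0\}$ for an $e\times e$ Jacobian minor $J\not\equiv0$ of $\sigma$. The empty minor is 1.

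**Lemma 4.4** *For a chart $\pi:I^e\to\mathbb R^l$, the set $\pi(I^e_\circ)$ is a finite union of regular pieces $(\pi\circ\lambda_j)(U_j)$, where the charts $\lambda_j$ map their open cubes into $I_\circ^e$. In particular, the $\lambda_j$ have dimension at most $l$.*

*Proof* We use induction on $e$, the case $e=0$ being trivial. Let $J\not\equiv0$ be a Jacobian minor of the largest possible size $\kappa$, and let $U=\{u\in I_\circ^e:J\ne0\}$. If $\kappa=e$, then $\pi(U)$ is a regular piece, and it remains to treat $\pi(X)$ for $X=I_\circ^e\setminus U$.

Suppose that $\kappa<e$. Put $w=J^2\prod_iu_i(1-u_i)$. Let $\Gamma$ be the Gram determinant of $\nabla w$ and the gradients of the $\kappa$ components of $\pi$ that occur in $J$. By the constant rank theorem, the nonempty fibers of $\pi|_U$ are manifolds, on which the $e-\kappa$ variables not used for differentiation in $J$ are local coordinates. The function $w$ is positive on $U$ and zero on $I^e\setminus U$. So it attains its maximum on each such fiber, and $\Gamma=0$ at the maximizers.

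If $\Gamma\equiv0$, then $w$ is locally constant on the fibers. Its maximizers then form a nonempty compact open subset of a fiber. This is impossible, since a local coordinate cannot attain a maximum there. Hence $J\Gamma\not\equiv0$, and $\pi(I^e_\circ)=\pi(X)$ for $X=\{u\in I_\circ^e:J\Gamma=0\}$.

In both cases Lemma 4.3 parametrizes $X$ by charts of dimension less than $e$. Apply the induction hypothesis to their composites with $\pi$. □

**Lemma 4.5** *If $A\subset\mathbb R^l$ is parametrizable and $Q\subset\mathbb R^l$ is a box, then $Q\setminus A$ is parametrizable.*

*Proof* We use induction on $l$, the case $l=0$ being trivial. By Lemma 4.4 and closure under intersections, we may assume that $A=\pi(U)$ is a regular piece of dimension $e\le l$, and that $\pi(I^e)\subset Q$. After a permutation, $J$ is the Jacobian determinant of $\pi'=(\pi_1,\dots,\pi_e)$.

The set $K=\pi'(I^e\setminus U)$ is compact. By Lemma 4.3 it is parametrized by charts of dimension less than $e$, so it is nowhere dense in $\mathbb R^e$. Let $\#(a)$ be the number of $u\in U$ with $\pi'(u)=a$. By compactness and the inverse function theorem, $\#$ is finite and locally constant outside $K$.

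(a) Suppose that $e<l$, and write $Q=Q'\times Q''$ with $Q'\subset\mathbb R^e$. By induction, $Q'\setminus K$ is a finite union of connected sets, so $\#\le N$ outside $K$ for some $N$. The bound holds everywhere, because $N+1$ preimages of a point would persist at nearby points. Thus each fiber $A_a=\{b:(a,b)\in A\}$ has at most $N$ elements. The sets

$$V_i=\{a\in Q':|A_a|\ge i\},\qquad W_i=\{(a,b)\in Q:|A_a\setminus\{b\}|\ge i\}$$

have existential definitions, so they are parametrizable. By induction, so is

$$Q\setminus A=\bigcup_{i=0}^N W_i\cap\big((Q'\setminus V_{i+1})\times Q''\big).$$

A regular piece of dimension $l$ is open and nonempty. So (a) proves the lemma for all parametrizable sets with empty interior.

(b) Suppose that $e=l$. By (a), $Q\setminus K$ is a finite union of images of open cubes. The function $\#$ is constant on each image, so each lies in $A$ or misses $A$. Hence $Q\setminus(A\cup K)$ is parametrizable. The rest of the complement is $K\cap(Q\setminus(A\cap K))$, which is parametrizable by (a). □

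### 4.3 Existence of certificates

Lemma 4.5 concerns the single datum $D$, and its conclusion must now be certified. Test (C2) checks coverings by closed cubes only, whereas a parametrization uses open cubes. The next lemma closes this gap by descending through the faces.

**Lemma 4.6** *Let $X$ be a basic set in $Q\subset\mathbb R^e$, let $\sigma$ be a tuple of terms on $Q$, and let $P$ be a parametrization, all defined at $D$. If $\sigma(X)\subset P$ at $D$, then this inclusion is certified.*

*Proof* We use induction on $e$. By Lemma 4.3, it suffices to treat $X=I_\circ^e$.

For each chart $\pi$ of $P$, consider the basic set of pairs $(u,\hat u)$ in the product of the open cubes with $\sigma(u)=\pi(\hat u)$. The projections of these sets to $u$ cover $I^e_\circ$. Parametrize the sets by Lemma 4.3, and apply Lemma 4.4 to the $u$-components of the resulting charts. We obtain finitely many charts $(\lambda_j,\hat\lambda_j)$ of dimensions $e_j\le e$, and charts $\pi_j$ from $P$, such that:

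1. $\hat\lambda_j$ maps $I_\circ^{e_j}$ into the open cube of $\pi_j$;
2. $\sigma\circ\lambda_j=\pi_j\circ\hat\lambda_j$ on $I^{e_j}$;
3. $I^e\subset\bigcup_j\lambda_j(I^{e_j})$.

The last two statements follow by passing to closures. Statement 1 says that a basic set is empty, so it is certified. Statements 2 and 3 are tests (C1) and (C2). Furthermore, for each closed facet $\Phi$ of $I^{e_j}$, the inclusion

$$(\sigma\circ\lambda_j)\big(\{\xi\in\Phi:\lambda_j(\xi)\in I_\circ^e\}\big)\subset P\tag{4.3}$$

is true at $D$. It is certified by induction, because $\Phi$ is a cube of dimension less than $e$. For $e=0$ there are no facets.

Now take any data for which statements 1–3 and (4.3) hold, and let $u\in I_\circ^e$. By 3, $u=\lambda_j(\xi)$ for some $j$ and $\xi\in I^{e_j}$. If $\xi$ is in the open cube, then $\sigma(u)\in P$ by 1 and 2. Otherwise $\sigma(u)\in P$ by (4.3). □

**Theorem 4.1** *For every specification $\varphi$ and every $D\in\mathcal Q$, there is a valid pair $(c,P)$ such that $c$ holds at $D$.*

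*Proof* We show that $A_\varphi=P$ is certified for some $P$. We use induction on $\varphi$, written with $\vee,\exists,\neg$, and allow unused free variables.

An atomic condition defines a basic set, so Lemma 4.3 applies. For a disjunction, concatenate the parametrizations. For an existential quantifier, delete one component of each chart.

For a negation, let $A_\varphi=P$ be certified, and let $Q$ be the box of the free variables. Lemma 4.5 gives $P'$ with $P'[D]=Q\setminus P[D]$. The statements $P'\subset Q$ and $P\cap P'=\emptyset$ say that finitely many basic sets are empty, so Lemma 4.3 certifies them. Lemma 4.6 certifies $Q\subset P\cup P'$. Together these certify $A_{\neg\varphi}=P'$. □

**Remark 4.1** The pairs just constructed are valid because of their form. The faces are selected from (4.2), and the tests are assembled by the rules in the last two proofs. Quasianalyticity serves only to show that a pair of this form holds at $D$. Such pairs can be listed mechanically, and the results below remain true if the method uses only that list.

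### 4.4 Limiting behavior of optimal solutions and stationary points

**Theorem 4.2** *Let $\varphi$ be a specification and $D\in\mathcal Q$. There are a parametrization $P$ with $P[D]=A_\varphi(D)$, an integer $r$, and constants $C,\tau_0>0$ with the following property. If $\tilde D\in\mathcal E$ and $C\|\tilde D-D\|_r\le\tau\le\tau_0$, then the method selects $P$, and*

$$d_H\big(P[\tilde D],A_\varphi(D)\big)\le C\|\tilde D-D\|_r.\tag{4.4}$$

*Proof* By Theorem 4.1 there is a least index $j^*$ such that $c_{j^*}$ holds at $D$. Put $P=P_{j^*}$. Apply Lemma 4.1 to $c_1,\dots,c_{j^*}$ and to the charts of $P$. We get $r$, $C\ge1$ and $\delta>0$ such that, whenever $\|\tilde D-D\|_r\le\delta$,

$$\Delta_{c_j}(\tilde D)>\delta\ \ (j<j^*),\qquad\Delta_{c_{j^*}}(\tilde D)\le C\|\tilde D-D\|_r,$$

and each chart of $P$ moves by at most $C\|\tilde D-D\|_r$, uniformly on its cube. Take $\tau_0=\min\{\delta,1/j^*\}$. Then (3.2) selects $j^*$. Pairing $\pi[\tilde D](u)$ with $\pi[D](u)$ for each chart $\pi$ gives (4.4). □

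The approximate data $\tilde D$ need not be quasianalytic, and $A_\varphi(\tilde D)$ may be empty or far from $A_\varphi(D)$.

**Theorem 4.3** *Let the data $D$ of (1.1) belong to $\mathcal Q$, and suppose that*

$$\tau_k\to0,\qquad\|D^k-D\|_r/\tau_k\to0\quad\text{for every }r.\tag{4.5}$$

*(i) For each specification $\varphi$, there are $r$ and $C$ such that $d_H(A_k,A_\varphi(D))\le C\|D^k-D\|_r$ for all large $k$. This applies to the feasible set, to $S$, and to the sets of local solutions, C-stationary points and B-stationary points.*

*(ii) There are $z^*\in S$, $r$ and $C$, independent of the samples, such that $|z^k-z^*|+|v_k-v|\le C\|D^k-D\|_r$ for all large $k$.*

*(iii) Each specification without free variables is decided correctly for all large $k$.*

*Proof* By (4.5), Theorem 4.2 applies for large $k$. This gives (i), and (iii) is a special case of (i). For (ii), let $P$ be the parametrization of $S$ in Theorem 4.2, and let $z^*$ be the value at $D$ of its first chart at the center of the cube. For large $k$, the components of $(z^k,v_k)$ are the values at $D^k$ of fixed terms with box $\mathbb R^0$. Their values at $D$ are $(z^*,v)$. Apply Lemma 4.1(i). □

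**Remark 4.2** The constants, and the stage at which the selection settles, depend on $D$. Some dependence of this kind is unavoidable: even for linear programs, no estimator of the value is uniformly consistent (Voronin 2025). A similar gap between pointwise and uniform rates occurs for finite mixtures (Heinrich and Kahn 2018).

## 5 Choice of parameters

Condition (4.5) is the analogue of condition (4.2) of Lin et al. (2008), with $\tau_k$ in the role of the inverse square root of their penalty parameter. Since $\tau_k$ does not appear in the error bounds, it need not be tuned to obtain the rate. We take $\tau_k=k^{-1/4}$ from now on. We also assume that $\Psi$ is measurable in $\omega$ and that

$$\Psi(\cdot,\omega)\in\mathcal E,\qquad\mathbb E\|\Psi(\cdot,\omega)\|_r^2<\infty\quad\text{for every }r.\tag{5.1}$$

**Theorem 5.1** *Let (5.1) hold, let $D\in\mathcal Q$, and let the $\omega_\ell$ be independent copies of $\omega$. Then (4.5) holds with probability one, and*

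$$d_H(A_k,A_\varphi(D))=O_p(k^{-1/2})$$

*for every specification $\varphi$. For problem (1.1), $\sqrt k\,(z^k-z^*,v_k-v)$ converges in distribution to a centered, possibly degenerate, normal vector.*

*Proof* Fix $r$. The Sobolev space $W=H^{r+\nu}(\operatorname{int}B',\mathbb R^s)$ is a separable Hilbert space that embeds continuously in $C^r$. By (5.1), the variables $\xi_\ell=\Psi(\cdot,\omega_\ell)-D$ are centered and square integrable in $W$.

The series $\sum_\ell\ell^{-3/4}\xi_\ell$ is an $L^2$-bounded martingale, so it converges almost surely. Kronecker's lemma gives $k^{1/4}\|D^k-D\|_W\to0$. This proves (4.5).

By the central limit theorem in Hilbert space (Ledoux and Talagrand 1991), $\sqrt k(D^k-D)$ converges in distribution to a centered Gaussian element of $W$. The rate now follows from Theorem 4.2. With probability tending to one, $(z^k,v_k)$ is the value at $D^k$ of a fixed map that is differentiable at $D$, by Lemma 4.1(i). The delta method gives the normal limit. □

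**Remark 5.1** If $D$ is real analytic near $B'$, smoothness of the integrands can be dropped at a logarithmic cost. Assume only that $\sup_{z\in B'}\mathbb E|\Psi(z,\omega)|^2<\infty$. Apply the method to the tensor Chebyshev interpolant of $D^k$ of degree $N=\lceil(\log k)^2\rceil$. The interpolation error of $D$ in $C^r$ decays geometrically in $N$. By Markov's inequality for polynomials, the map from nodal values to $C^r$ has norm polynomial in $N$. So Theorem 4.2 gives the rate $O_p((\log k)^ak^{-1/2})$, with $a$ depending on $D$ and $\varphi$.

## 6 Extensions to the quasi-Monte Carlo approach

Theorem 4.2 is deterministic, so it applies to any integration rule. For low discrepancy sequences it shows that the acceleration anticipated by Lin et al. (2008) can be attained, however degenerate the problem is.

**Theorem 6.1** *Let $\omega$ be uniform on $[0,1]^d$, let (5.1) hold, and let $D\in\mathcal Q$. Suppose that, for each $\alpha$ and $i$, the Hardy–Krause variation of $\partial_z^\alpha\Psi_i(z,\cdot)$ is bounded uniformly in $z\in B'$. Let $\omega_1,\dots,\omega_k$ have star discrepancy $O((\log k)^d/k)$. Then*

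$$d_H(A_k,A_\varphi(D))=O\big((\log k)^d/k\big)$$

*for every specification $\varphi$. For problem (1.1), the same bound holds for $|z^k-z^*|+|v_k-v|$.*

*Proof* The Koksma–Hlawka inequality bounds an integration error by the variation times the star discrepancy (Niederreiter 1992). Applied to each $\partial_z^\alpha\Psi_i(z,\cdot)$, it gives $\|D^k-D\|_r=O((\log k)^d/k)$ for every $r$. Hence (4.5) holds, and Theorems 4.2 and 4.3 apply. □

## 7 Necessity of quasianalyticity

Let $\omega$ be uniform on $\Omega=[0,1]^d$. For a weight $M$ and $b\in C^\infty(\mathbb R)$, put

$$\|b\|_M=\sup_{i,x}\frac{|b^{(i)}(x)|}{i!\,M_i}.$$

Let $\mathcal G_M$ be the set of smooth $F:\mathbb R\times\Omega\to\mathbb R$ with $\sup_\omega\|\partial_\omega^\gamma F(\cdot,\omega)\|_M<\infty$ for every $\gamma$. If $M$ is quasianalytic, Theorems 5.1 and 6.1 apply to problem (3.1) for every $F\in\mathcal G_M$.

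A *sampling method* chooses points $\omega_1,\omega_2,\dots$, possibly at random and adaptively, and observes the entire functions $F(\cdot,\omega_\ell)$. After $k$ observations it returns, measurably, a set $S_k$ and a number $v_k$.

**Theorem 7.1** *Let $M$ be a weight that is not quasianalytic, and fix any sampling method for (3.1).*

*(i) For some $F\in\mathcal G_M$, $d_H(S_k,S)$ does not tend to zero in probability.*

*(ii) For every positive sequence $r_k\to0$, there is $F\in\mathcal G_M$ such that $v_k-v$ is not $O_p(r_k)$.*

The proof is a diagonal construction in the spirit of the slow rate theorems of Devroye (1982).

*Proof* (a) We first construct bump functions. Let $a_0\ge a_1\ge\dots$ be positive and summable. The infinite convolution of the uniform densities on the intervals $[0,a_i]$ is a smooth density $w$, supported in $[0,\sum a_i]$, with $|w^{(i)}|\le2^i/(a_0\cdots a_i)$ (Hörmander 1990, Theorem 1.3.5). Take $a_0=\delta$ and $a_i=\min\{\delta,2M_{i-1}/(iM_i)\}$. Then $\|w\|_M<\infty$, and $\sum a_i\to0$ as $\delta\to0$.

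Let $x_j=2^{-j}$ for $j\ge0$. Convolving such densities with indicator functions and multiplying by small constants, we obtain $b_j\ge0$ with $\|b_j\|_M\le2^{-j}$, positive on $[\frac34x_j,\frac32x_j]$ and supported in $(\frac12x_j,2x_j)$. A sum $\sum_j\theta_jb_j$ with bounded positive coefficients has no zero in $(0,1]$. If instead $\theta_j=0$ for some $j$, it vanishes at $x_j$.

(b) Suppose that $\mathbb E[F]\ge0$. If $\mathbb E[F]$ has a zero in $(0,1]$ and $\zeta$ is the largest one, then $S=\{(\zeta,1)\}$ and $v=-\zeta$. If it has none, then $v=0$ and $(1,0)\in S$.

(c) We treat (i) and (ii) in parallel. We may assume that the relevant output is consistent for all $F\in\mathcal G_M$, since otherwise we are done.

Start with $j_1=1$ and $F_1=\sum_{j\ne1}b_j$. Suppose that $F_i\in\mathcal G_M$ has mean $\sum_j\theta_jb_j$, where $\theta_{j_i}=0$, $\theta_j=1$ for $j>j_i$, and $\theta_j\in(0,1]$ for $j<j_i$. Let $\zeta_i$ be the largest zero of this mean in $(0,1]$. Choose $k_i>k_{i-1}$, where $k_0=0$, so that $r_{k_i}\le\zeta_i/(2i)$ in case (ii), and so that with probability at least $\frac34$ the run on $F_i$ satisfies

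$$d_H\big(S_{k_i},\{(\zeta_i,1)\}\big)\le\tfrac14\ \text{ in case (i)},\qquad|v_{k_i}+\zeta_i|\le\tfrac12\zeta_i\ \text{ in case (ii)}.\tag{7.1}$$

Among $2^{i+2}k_i$ disjoint nonempty open subsets of $\Omega$, some set $O_i$ is met by the first $k_i$ points of this run with probability at most $2^{-i-2}$. Call this event $E_i$. Let $\chi_i$ be smooth, supported in $O_i$, and of integral one. Put

$$F_{i+1}=F_i+\big(\eta_ib_{j_i}(x)-b_{j_{i+1}}(x)\big)\chi_i(\omega).$$

Here $\eta_i\in(0,1]$ is so small, and $j_{i+1}>j_i$ so large, that $\|\eta_ib_{j_i}-b_{j_{i+1}}\|_M\|\chi_i\|_i\le2^{-i}$. The mean of $F_{i+1}$ again has the required form.

(d) The $F_i$ converge to some $F\in\mathcal G_M$, and all coefficients of its mean are positive. For this $F$, therefore, $v=0$ and $(1,0)\in S$.

Run the method on all these problems with the same random seed. Outside $\bigcup_{l\ge i}E_l$, the runs on $F_i,F_{i+1},\dots$ agree up to stage $k_i$, and up to that stage they avoid every $O_l$ with $l\ge i$. The run on $F$ then agrees with them too. The excluded event has probability at most $\frac14$.

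Thus (7.1) holds for the run on $F$ with probability at least $\frac12$, for every $i$. On that event, $d_H(S_{k_i},S)\ge\frac34$ in case (i), and $|v_{k_i}-v|\ge\zeta_i/2\ge i\,r_{k_i}$ in case (ii). □

So there is no intermediate behavior on the families $\mathcal G_M$. Either the solution set can be recovered at the rate of integration, or it cannot be recovered consistently. The Gevrey weights $M_j=(j!)^\varepsilon$ fall on the second side for every $\varepsilon>0$.

## 8 Applications

Consider the stochastic Stackelberg–Nash–Cournot game of Lin et al. (2008, Sect. 7). A leader supplies $x$ and $m$ followers supply $y_1,\dots,y_m$. We take all quantities in $[0,L]$ with $L$ rational. With inverse demand $p$, costs $c_i$ and total supply $q=x+\sum_jy_j$, the expected profits are

$$D_0=\mathbb E[x\,p(q,\omega)]-c_0(x),\qquad D_i=\mathbb E[y_i\,p(q,\omega)]-c_i(y_i).$$

The reduction of this game to (1.1) requires concave follower profits. Specifications make the reduction unnecessary. The graph of the followers' equilibria is

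$$G=\Big\{(x,y):\ \forall u\in[0,L]\ \ \bigwedge_{i=1}^mD_i(x,y)\ge D_i(x,y_1,\dots,y_{i-1},u,y_{i+1},\dots,y_m)\Big\}.$$

The *optimistic* equilibria are the maximizers of $D_0$ on $G$. The *pessimistic* equilibria are its maximizers on

$$\{(x,y)\in G:\ D_0(x,y)\le D_0(x,\hat y)\text{ whenever }(x,\hat y)\in G\}.$$

All these sets have specifications, so Theorems 5.1 and 6.1 give the following.

**Corollary 8.1** *Suppose that the profit integrands satisfy (5.1) and that $(D_0,\dots,D_m)\in\mathcal Q$. With Monte Carlo sampling, the method recovers $G$ and the sets of optimistic and pessimistic equilibria with Hausdorff error $O_p(k^{-1/2})$. With probability one, it decides correctly for all large $k$ whether each set is empty. Under the hypotheses of Theorem 6.1, the errors are $O((\log k)^d/k)$.*

For example, the Monte Carlo statement covers $p(q,\omega)=\alpha(\omega)e^{-\beta(\omega)q}$ with bounded $\alpha,\beta$ and arbitrary polynomial costs. The profits need not be concave in that case.

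## 9 Conclusion

For a bounded SMPEC with smooth integrands and quasianalytic expected data, the optimal value, the solution set and the stationary sets can be recovered with an error proportional to the integration error. Degeneracy affects the constants and the number of derivatives used, but not the Monte Carlo or quasi-Monte Carlo rate. No non-quasianalytic Denjoy–Carleman class has this property.

These results concern the number of samples. The number of certificates examined stays bounded as $k$ grows, but we give no bound on it, and each test involves a global maximization. Finding certificates efficiently for structured problems remains open.
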